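# Matrix Balancing by Scalar Averaging: A Short Proof of the Gauge Envelope for Gaussian LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior over low-rank factors can be moved by the group $GL(r)$ without changing any prediction, but its KL divergence from a fixed prior does change. Mondal and Shihab (2026) found the exact minimizer for a Gaussian posterior and a centered isotropic prior. Their proof differentiates a matrix objective, shows that the resulting Riccati equation has one positive-definite solution, and establishes existence by compactness. We replace these steps with one inequality. Expanded in two eigenbases, the objective is a sum of weighted averages of scalar functions, and each average is at least the minimum of its function. The equality case gives existence, uniqueness, and the closed form together. The proof covers the full theorem and uses no matrix derivative, matrix equation, convexity, or compactness argument.

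## 1 Introduction

A PAC-Bayes certificate for a low-rank adapter charges for the distribution of the factors $B$ and $A$, although the predictor sees only $BA$. Replacing every draw by $(BR,R^{-1}A)$ can therefore lower the complexity term at no cost in risk. For rank one, finding the best $R$ is an exercise in one-variable calculus. We ask how much more is needed for general rank.

The optimizer is given by the *exact matrix-gauge envelope* of Mondal and Shihab (2026, Theorem 6). We take this to be their main theorem: of their other two theorems, one is a quoted PAC-Bayes bound and the other rests on a one-variable minimization. Their proof finds the optimizer as a stationary point and then argues separately that it is the unique global minimum. Earlier work on the same matrix objective also goes through stationarity (Fazayeli and Banerjee, 2016; Zadeh et al., 2016).

We bound the objective directly, using the eigenvector expansion familiar from the proof of Klein's inequality (Klein, 1931; Carlen, 2010). This has two consequences:

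- **General rank follows from rank one.** A single averaging step proves global optimality and uniqueness, with no case distinction for rectangular factors or repeated eigenvalues (Section 3).
- **The minimum value comes with the proof.** The lower bound is the optimal KL itself, and the Riccati equation becomes a corollary (Section 3.1).

## 2 The factor posterior and its envelope

Let $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$ have joint law $Q$. The prior is $P=\mathcal N(0,p^2I_d)$, where $p>0$ and $d=(m+n)r$. For $R\in GL(r)$, denote by $Q_R$ the law of $(BR,R^{-1}A)$. We keep the notation of Mondal and Shihab:

$$
S_B=\mathbb E_Q[B^\top B],\qquad S_A=\mathbb E_Q[AA^\top],\qquad \Delta=n-m,\qquad \Gamma=RR^\top .
$$

We also abbreviate $t=p^2\Delta$, which may have either sign.

**Theorem 1 (Exact matrix-gauge envelope; Mondal and Shihab, 2026).** *Suppose that $Q$ is a nonsingular Gaussian.*

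*(a) The matrices $S_B$ and $S_A$ are positive definite, and there is a constant $C_Q$ such that, for all $R\in GL(r)$,*

$$
\operatorname{KL}(Q_R\|P)=C_Q+\frac{\operatorname{tr}(S_B\Gamma)+\operatorname{tr}(S_A\Gamma^{-1})}{2p^2}+\frac{\Delta}{2}\log\det\Gamma. \tag{1}
$$

*(b) Over $\Gamma\succ0$, the right side of (1) has exactly one minimizer,*

$$
\Gamma_*=S_B^{-1/2}V_*S_B^{-1/2},\qquad\text{where}\quad V_*=\frac{(t^2I+4C)^{1/2}-tI}{2},\quad C=S_B^{1/2}S_AS_B^{1/2}. \tag{2}
$$

*(c) The optimal matrices $R$ are precisely $\Gamma_*^{1/2}O$ with $O$ orthogonal. For each of them, the product of the factors has the same law under $Q_R$ as under $Q$.*

Part (a) is a change of variables, and part (c) is immediate from (b). Appendix A writes out both. The substance of the theorem is part (b), which we now prove in full.

## 3 Why does the scalar case suffice?

**Normalization.** As in Mondal and Shihab, substitute $V=S_B^{1/2}\Gamma S_B^{1/2}$, a bijection of the positive-definite cone. Since $\Gamma^{-1}=S_B^{1/2}V^{-1}S_B^{1/2}$, the right side of (1) becomes

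$$
C_Q-\frac\Delta2\log\det S_B+\frac{g(V)}{2p^2},\qquad g(V)=\operatorname{tr}V+\operatorname{tr}(CV^{-1})+t\log\det V. \tag{3}
$$

We must show that $V_*$ is the only minimizer of $g$.

**The scalar case.** Let $e_1,\dots,e_r$ be an orthonormal eigenbasis of $C$, with eigenvalues $c_j>0$, and put

$$
\phi_j(x)=x+\frac{c_j}{x}+t\log x\qquad(x>0).
$$

The quadratic $x^2\phi_j'(x)=x^2+tx-c_j$ has one negative root and one positive root, $v_j=\tfrac12\big(\sqrt{t^2+4c_j}-t\big)$. Thus $\phi_j$ strictly decreases up to $v_j$ and strictly increases afterwards. By (2), $V_*e_j=v_je_j$, so $V_*\succ0$.

**Averaging.** Take any $V\succ0$, with orthonormal eigenbasis $u_1,\dots,u_r$ and eigenvalues $x_i$. The weights $\pi_{ij}=(u_i^\top e_j)^2$ sum to one over either index, and $\operatorname{tr}(CV^{-1})=\sum_{i,j}\pi_{ij}c_j/x_i$. The other two terms of $g(V)$ add up to $\sum_i(x_i+t\log x_i)$. Hence

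$$
g(V)=\sum_{i,j}\pi_{ij}\,\phi_j(x_i)\;\ge\;\sum_{i,j}\pi_{ij}\,\phi_j(v_j)=\sum_j\phi_j(v_j). \tag{4}
$$

The last sum does not depend on $V$. Equality holds if and only if each pair $(i,j)$ has $x_i=v_j$ or $u_i^\top e_j=0$. Since

$$
(x_i-v_j)\,u_i^\top e_j=u_i^\top(V-V_*)\,e_j ,
$$

this happens if and only if $V=V_*$. Part (b) follows. $\qquad\blacksquare$

### 3.1 The optimal complexity

The lower bound in (4) is attained, so it is the complexity that a balanced certificate pays.

**Corollary 2 (Minimum KL and Riccati equation).** *In the setting of Theorem 1,*

$$
\min_{R\in GL(r)}\operatorname{KL}(Q_R\|P)=C_Q-\frac\Delta2\log\det S_B+\sum_{j=1}^r\left[\frac{\sqrt{t^2+4c_j}}{2p^2}+\frac\Delta2\log v_j\right],
$$

*and $\Gamma_*S_B\Gamma_*+t\,\Gamma_*=S_A$.*

Both claims come from $v_j^2+tv_j=c_j$. This gives $v_j+c_j/v_j=2v_j+t=\sqrt{t^2+4c_j}$, which we insert into (3) and (4). It also gives $V_*^2+tV_*=C$, which we multiply on both sides by $S_B^{-1/2}$.

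## 4 Related work

**Proofs through stationarity.** Theorem 1, the computation behind part (a), the substitution in (3), and the scalar quadratic all appear in Mondal and Shihab (2026). Their proof of part (b), in their Appendix D.1, has three further stages:

1. It computes the gradient on the positive-definite cone and derives the Riccati equation.
2. It shows that any solution $V$ commutes with $C$, and diagonalizes the two together to obtain uniqueness.
3. It proves a coercive lower bound and deduces from compact sublevel sets that a minimizer exists.

Inequality (4) and its equality case replace all three.

Up to a constant, (1) is also the negative log density of a matrix generalized inverse Gaussian distribution. Fazayeli and Banerjee (2016) characterize its mode by the same Riccati equation, and obtain uniqueness from a Hamiltonian-matrix criterion in control theory. Zadeh et al. (2016) solve the case $\Delta=0$ by strict convexity, a gradient computation, and the matrix geometric mean. They also prove geodesic convexity, which extends to every $\Delta$ because $\log\det$ is affine along geodesics. That extension would still need the convexity result, the gradient, and a solution of the matrix equation.

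**Trace inequalities.** The weights $\pi_{ij}$ are classical. They are the standard device for lifting a scalar inequality to Klein's trace inequality and its generalizations (Klein, 1931; Petz, 1994; Carlen, 2010). Our contribution is to apply this device to the gauge objective, which we have not seen done before. A related method reduces matrix problems to eigenvalue problems through a rearrangement inequality of von Neumann type (see, for example, Benfenati et al., 2018). Inequality (4) needs neither that result nor its equality conditions, because each $\phi_j$ is bounded by its own global minimum however the eigenvalues are ordered.

**Balancing.** Rouchouse et al. (2025) minimize the PAC-Bayes KL over neuronwise rescalings, and their coordinate update is also the root of a scalar quadratic. Lindsey and Menon (2025) use the Kempf–Ness theorem to show that the squared norm of a linear network is minimized at balanced factors. Demirel et al. (2026) show that a log-determinant penalty shifts the balance condition at a minimizer by a multiple of the identity.

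## 5 Limitations

The optimizer and the resulting certificates are those of Mondal and Shihab. Only the proof of part (b) is new. The argument relies on the objective depending on $R$ through $RR^\top$ alone. A nonzero prior center destroys this property, and we make no claim about that problem.

## 6 Discussion and Conclusion

After one congruence, the matrix objective is a sum of averages of rank-one objectives. The matrix $V_*$ places all the weight of each average at its scalar minimizer, and no other matrix does. The optimization therefore requires only the spectral theorem and the sign of a quadratic.

## AI use statement

This paper, including its proof, was written by an AI system.

## Appendix A: The remaining parts of Theorem 1

### A.1 Proof of part (a)

For $w\ne0$, the sets $\{Bw=0\}$ and $\{A^\top w=0\}$ are proper subspaces of $\mathbb R^d$. They have probability zero because $Q$ has a density $q$. Hence $w^\top S_Bw=\mathbb E_Q\|Bw\|^2>0$ and $w^\top S_Aw=\mathbb E_Q\|A^\top w\|^2>0$.

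The linear map $(B,A)\mapsto(BR,R^{-1}A)$ multiplies $m$ rows by $R$ and $n$ columns by $R^{-1}$. Its determinant therefore has absolute value $|\det R|^{m-n}=(\det\Gamma)^{-\Delta/2}$, and the density of $Q_R$ at $(BR,R^{-1}A)$ is $q(B,A)(\det\Gamma)^{\Delta/2}$. Dividing by the density of $P$ at that point and taking the expected logarithm gives

$$
\operatorname{KL}(Q_R\|P)=\mathbb E_Q\log q+\frac d2\log(2\pi p^2)+\frac{\mathbb E_Q\|BR\|_F^2+\mathbb E_Q\|R^{-1}A\|_F^2}{2p^2}+\frac\Delta2\log\det\Gamma .
$$

The first two terms are finite and do not involve $R$; their sum is $C_Q$. The identities $\|BR\|_F^2=\operatorname{tr}(B^\top B\,\Gamma)$ and $\|R^{-1}A\|_F^2=\operatorname{tr}(AA^\top\Gamma^{-1})$ now give (1). $\qquad\blacksquare$

### A.2 Proof of part (c)

By (a) and (b), $R$ is optimal if and only if $RR^\top=\Gamma_*$, that is, if and only if $\Gamma_*^{-1/2}R$ is orthogonal. The identity $(BR)(R^{-1}A)=BA$ holds pointwise, so the law of the product is the same for every $R$. $\qquad\blacksquare$
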